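# A Short Proof of the Bounds for Active Learning with a Drifting Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (2011) bounds the mistakes and label requests of the Agnostic CAL algorithm under Tsybakov noise, when the marginal distribution moves within a family with polynomial covering numbers. We give an elementary, self-contained proof of these bounds. The random signs in the algorithm's threshold are read as a split of the data into a training half and a test half, so that Hoeffding's inequality can replace the theory of local Rademacher complexities. We also recover the realizable bounds and obtain a smaller exponent for the label requests.

## 1 Introduction

A stream-based active learner predicts the label of each arriving example and then decides whether to request it. Yang (2011) showed that disagreement-based learners can keep both their excess mistakes and their requests sublinear even when the distribution of the examples drifts. The main result there, Theorem 8, gives rates for the noise-tolerant algorithm ACAL.

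Most of the difficulty lies in Yang's Lemma 1, which says that ACAL's data-dependent threshold is large enough to protect the Bayes classifier and small enough to give fast rates. For its proof, Yang refers to the i.i.d. analysis of Hanneke (2011), which builds on Koltchinskii (2006). That route compares empirical and population local Rademacher complexities over a geometric grid of scales, using Talagrand's inequality, contraction and desymmetrization.

We prove the theorem (Theorem 2 below) without making this comparison. We keep the assumptions, the arbitrary confidence sequence, and the local Rademacher threshold with its numerical constants. Three misprints in the printed algorithm are corrected in Section 5.2. Beyond Jensen's and Markov's inequalities, we use only Hoeffding's inequality and Sauer's lemma.

The main idea is as follows. Divide the examples according to whether the random sign equals the label. The Rademacher process is then exactly the difference between the excess mistakes on the two halves. The threshold therefore certifies that the halves agree, and it suffices to select one classifier on one half and test it on the other.

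## 2 Definitions and Notation

Let $\mathbb C$ be a class of classifiers $h:\mathcal X\to\{-1,+1\}$ of VC dimension $1\le d<\infty$, and let $\mathbb D$ be a family of distributions on $\mathcal X$. The pairs $(X_t,Y_t)$ are independent, with $X_t\sim\mathcal D_t\in\mathbb D$ and $\mathbb P(Y_t=+1\mid X_t=x)=\eta(x)$ for a fixed $\eta$. The Bayes classifier $h^*=\operatorname{sign}(2\eta-1)$ belongs to $\mathbb C$ throughout. We make the customary measurability assumptions, write $P\varphi=\int\varphi\,dP$, and take $\log$ to base 2.

Over the first $T$ rounds, $\bar M_T$ and $\bar Q_T$ are the learner's expected numbers of mistakes and requests, and $\bar M_T^*$ is the expected number of mistakes of $h^*$. Put
$$f_h=(h^*-h)/2,\qquad e_t(h)=\mathbb E[Y_tf_h(X_t)]=\mathcal D_t\big(|2\eta-1|\,f_h^2\big).$$
Then $f_h^2=\mathbb I[h\ne h^*]$ and $yf_h(x)=\mathbb I[h(x)\ne y]-\mathbb I[h^*(x)\ne y]$, so $e_t(h)\ge 0$ is the excess error of $h$ in round $t$.

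Let $\mathrm{DIS}(V)$ be the set of points at which two members of $V$ differ, and let $\mathrm B_P(r)=\{h\in\mathbb C:P(h\ne h^*)\le r\}$. The disagreement coefficient (Hanneke, 2007), taken uniformly over $\mathbb D$, is
$$\theta_{\mathbb D}(\epsilon)=\sup_{P\in\mathbb D}\,\sup_{r>\epsilon}\frac{P(\mathrm{DIS}(\mathrm B_P(r)))}{r}.$$

We use two classical facts.

- (Sauer, 1972) The class $\mathbb C$ labels $n$ points in at most $(n+1)^d$ ways.
- (Hoeffding, 1963) A sum of at most $N$ independent $\pm1$ variables with nonnegative means is less than $-\sqrt{2\ell N}$ with probability at most $e^{-\ell}$.

### 2.1 Assumptions

Let $\mathbb D_\epsilon$ be a smallest $\epsilon$-cover of $\mathbb D$ in the total variation distance $\sup_A|P(A)-P'(A)|$. The only restriction on the drift is the following.

**Assumption 1.** $|\mathbb D_\epsilon|\le c_1\epsilon^{-m}$ for all $\epsilon\in(0,1]$, where $m\ge0$.

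Constants hidden by $O(\cdot)$ in our bounds depend only on $c_1$ and on the constant $c_2$ of Section 5.1.

## 3 Related Work

**Disagreement-based Active Learning.** CAL is due to Cohn, Atlas, and Ladner (1994). ACAL derives from Dasgupta, Hsu, and Monteleoni (2007), with the threshold of Hanneke (2011). We know of no analysis of ACAL under drift other than Yang's. Our Lemma 2 is Yang's covering argument, stated once in general form, and the passage from radii to label requests is Hanneke's.

**Passive Learning with Changing Distributions.** Block, Rakhlin, and Shetty (2024) and Blanchard, Shetty, and Rakhlin (2026) treat adaptively chosen distributions under smoothness constraints. Their learners see every label, so the risk of inferring a wrong one does not arise.

**Deviation Bounds and Sample Splitting.** Lemma 1 is a ratio-type VC bound of a known kind. See Devroye, Lattanzi, Lugosi, and Zhivotovskiy (2020) for non-identically distributed data. Its proof uses offset symmetrization (Liang, Rakhlin, and Sridharan, 2015; Zhivotovskiy and Hanneke, 2016), with Jensen's inequality applied as in Panchenko (2003) and Portier (2026).

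The link between Rademacher penalties and half-sample comparisons is also known (Bartlett, Boucheron, and Lugosi, 2002; Arlot, 2009), and testing a single witness on a second sample goes back to Vapnik and Chervonenkis (1971). What we believe is new is Lemma 3, which uses these ideas to validate a localized threshold on a class that the algorithm prunes as it runs.

## 4 Active Learning in the Realizable Case

We start with two lemmas. They settle the realizable case and will be reused under noise.

### 4.1 A Uniform Deviation Bound

**Lemma 1.** *Let $(X_s,w_s)$, $s\le n$, be independent pairs with $w_s\in\{-1,+1\}$. Put $S(h)=\sum_s w_sf_h(X_s)$ and $N(h)=\sum_s f_h(X_s)^2$. For any $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathbb C$ satisfies*
$$|S(h)-\mathbb ES(h)|\le\lambda\big(N(h)+\mathbb EN(h)\big)+\frac1\lambda\ln\frac{2(2n+1)^d}{\delta}.$$

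*Proof.* Let primes denote an independent copy of the sample. By Jensen's inequality,
$$\mathbb E\sup_h e^{\lambda(S-\mathbb ES)-\lambda^2(N+\mathbb EN)}\le\mathbb E\sup_h e^{\lambda(S-S')-\lambda^2(N+N')}.$$
Swap each pair with its copy, independently with probability $1/2$. This preserves the joint law and the value of $N+N'$, and it multiplies each term $a_s=w_sf_h(X_s)-w'_sf_h(X'_s)$ by a uniform sign. Given the two samples, there are at most $(2n+1)^d$ labelings to consider. For each of them, the exponential averages over the swaps to
$$e^{-\lambda^2(N+N')}\prod_s\cosh(\lambda a_s)\le e^{-\lambda^2(N+N')+\lambda^2\sum_sa_s^2/2}\le1 .$$
Both expectations are thus at most $(2n+1)^d$. Apply Markov's inequality, and repeat with $-w_s$ in place of $w_s$. □

The choice $w_s=h^*(X_s)$ makes $S=N$. With $\lambda=1/2$, and with $\Lambda$ any upper bound on the logarithm, the lemma then gives
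$$N(h)\le3\,\mathbb EN(h)+4\Lambda\qquad\text{and}\qquad\mathbb EN(h)\le3N(h)+4\Lambda.\tag{1}$$

### 4.2 Learning with a Drifting Distribution

**Lemma 2.** *Divide $\{1,\dots,T\}$ into $J$ intervals, and fix $\epsilon,B>0$. There are numbers $\rho_t>\epsilon$ with*
$$\sum_{t\le T}\rho_t\le2\epsilon T+(B+1)\,J\,|\mathbb D_\epsilon|\,(1+\ln T)$$
*and the following property. If $\varphi:\mathcal X\to[0,1]$ has $\sum_s\mathcal D_s\varphi\le B$, where $s$ runs over the rounds before $t$ in the interval of $t$, then $\mathcal D_t\varphi\le\rho_t$.*

*Proof.* Group the rounds by their interval and by the element of $\mathbb D_\epsilon$ nearest to their distribution. Suppose $t$ is the $u$-th round of its group. Distributions in a group are within $2\epsilon$ of each other, so summing over its first $u$ rounds gives $u(\mathcal D_t\varphi-2\epsilon)\le B+1$. Take $\rho_t=2\epsilon+(B+1)/u$. There are at most $J|\mathbb D_\epsilon|$ groups, and $\sum 1/u\le1+\ln T$ in each. □

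Suppose now that $Y_t=h^*(X_t)$ for all $t$. Let $H_t$ be the set of classifiers consistent with the first $t-1$ examples. CAL, run with any empirical risk minimizer, predicts with a member of $H_t$ and requests $Y_t$ exactly when $X_t\in\mathrm{DIS}(H_t)$.

**Theorem 1** (Yang, 2011, Theorem 3). *In the realizable case, under Assumption 1, for $T>d$ and $\epsilon=(d/T)^{1/(m+1)}$, CAL has $\bar M_T=O(\epsilon T\log^2T)$ and $\bar Q_T=O(\theta_{\mathbb D}(\epsilon)\,\epsilon T\log^2T)$.*

*Proof.* Fix $t\le T$. By (1), with probability at least $1-1/T$, every $h\in H_t$ has $\sum_{s<t}\mathcal D_s(h\ne h^*)\le B$, where $B=O(d\log T)$. Lemma 2 with $J=1$ then gives $H_t\subseteq\mathrm B_{\mathcal D_t}(\rho_t)$. In every case $H_t\subseteq\mathrm B_{\mathcal D_t}(1)$. Hence $\bar M_T\le1+\sum_t\rho_t$ and $\bar Q_T\le\theta_{\mathbb D}(\epsilon)(1+\sum_t\rho_t)$. Finally, $\sum_t\rho_t=O(\epsilon T+d\epsilon^{-m}\log^2T)$ and $d\epsilon^{-m}=\epsilon T$. □

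## 5 Learning with Noise

### 5.1 Noise Conditions

We impose Tsybakov's condition uniformly over $\mathbb D$.

**Assumption 2.** $P(|\eta-1/2|<z)\le c_2z^\alpha$ for all $P\in\mathbb D$ and $z>0$, where $\alpha\ge0$.

Splitting the set $\{h\ne h^*\}$ according to whether $|\eta-1/2|<z$ gives
$$\mathcal D_t(h\ne h^*)\le c_2z^\alpha+e_t(h)/z\qquad\text{for all }z>0.\tag{2}$$

### 5.2 Agnostic CAL

ACAL keeps a list $\mathcal L$ of examples with inferred labels and a list $\mathcal Q$ of examples with requested labels. Write $\hat{\mathrm{er}}$ for the empirical error rate on $\mathcal L\cup\mathcal Q$, taken to be zero if both lists are empty. Write $\mathbb C[\mathcal L]$ for the classifiers consistent with $\mathcal L$.

> **ACAL.** Begin with empty lists and any $\hat h_0\in\mathbb C$. In round $t=1,2,\dots$:
>
> 1. Predict $\hat h_{t-1}(X_t)$.
> 2. For $y=\pm1$, let $b_y$ be the least $\hat{\mathrm{er}}(h)$ over $h\in\mathbb C[\mathcal L]$ with $h(X_t)=y$, or $\infty$ if there is no such $h$.
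> 3. If $b_{-y}-b_y>\hat{\mathcal E}_{t-1}$ for some $y$, add $(X_t,y)$ to $\mathcal L$. Otherwise request $Y_t$ and add $(X_t,Y_t)$ to $\mathcal Q$.
> 4. Let $\hat h_t$ minimize $\hat{\mathrm{er}}$ over $\mathbb C[\mathcal L]$.
> 5. Empty both lists if $t$ is a power of 2.

The threshold $\hat{\mathcal E}$ uses a nonincreasing sequence $\delta_i\in(0,1)$ and independent uniform signs $\xi_t$, which are independent of the data. It is convenient to define it through counts rather than rates.

Call rounds $2^i+1,\dots,2^{i+1}$ *epoch $i$*. When discussing one epoch, we renumber its examples and signs from 1. After $n<2^i$ of its rounds, let $V_n=\mathbb C[\mathcal L]$ and
$$G_n(h)=\sum_{s\le n}Y_sf_h(X_s),\qquad R_n(h)=\sum_{s\le n}\xi_sf_h(X_s),\qquad N_n(h)=\sum_{s\le n}f_h(X_s)^2,$$
$$\Delta_n(h)=G_n(h)-\min_{g\in V_n}G_n(g),\qquad W_n(r)=\{h\in V_n:\Delta_n(h)\le r\}.$$
The sets $V_n$ are nonempty and decreasing. Members of $V_n$ agree wherever a label was inferred, so on $V_n$ we have $\Delta_n=n(\hat{\mathrm{er}}-\min_{V_n}\hat{\mathrm{er}})$, which the algorithm can compute.

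With $\ell_n=\ln(32(2^i+n)^2/\delta_i)$, and with suprema over $h,g\in W_n(r)$, put
$$U_n(r)=12\sup\sum_{s\le n}\xi_s\big(h(X_s)-g(X_s)\big)+34\Big(\ell_n\sup\sum_{s\le n}|h(X_s)-g(X_s)|\Big)^{1/2}+752\,\ell_n .$$
For $n\ge1$, the threshold is $\hat{\mathcal E}_{2^i+n}=E_n/n$, where
$$E_n=\inf\big\{r>0:\ U_n(r')\le r'/16\text{ for every }r'\ge r\text{ of the form }n2^j,\ j\in\mathbb Z\big\}.$$
This is positive and finite. When the lists are empty the threshold is immaterial, and we set it and $E_0$ to zero.

*Remark on the printed algorithm.* The above is Yang's ACAL with three misprints corrected.

1. The printed Step 5 omits the constraint $h(X_t)=y$, which appears in Algorithm 2 of Hanneke (2011).
2. In the printed infimum, $\hat U_t$ should be evaluated at $2^j$ rather than $\epsilon$, as in the constructions of Koltchinskii and Hanneke. We also drop a minimum over an index on which nothing depends.
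3. The denominators $t$ in Yang's equation (3) should be the sample size $n$, as they are in the two displays before it. Without this change the theorem fails. Take one point, two classifiers and $\eta=3/4$. With constant probability, a late epoch begins with two negative labels and two opposite signs, and $h^*$ is then discarded for the rest of that epoch.

For the round $t=2^i+n+1$, let $H_t=W_n(E_n)$, and let $H_1=\mathbb C$. Step 3 infers $y$ exactly when all of $H_t$ predicts $y$. Consequently:

- ACAL predicts with a member of $H_t$.
- It requests the label exactly when the new point lies in $\mathrm{DIS}(H_t)$.
- A classifier $h\in V_n$ can be absent from $V_{n+1}$ only if $\Delta_n(h)>E_n$.

### 5.3 Learning within an Epoch

We first show that $h^*$ is unlikely to be discarded. Neither Assumption 1 nor Assumption 2 is needed for this.

**Lemma 3.** *In epoch $i$, with probability at least $1-\delta_i/32$, we have $h^*\in V_n$ for all $n<2^i$.*

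*Proof.* Suppose $n\ge1$ and $h,h^*\in V_n$, and let $r=\max\{E_n,\Delta_n(h),\Delta_n(h^*)\}$. Some $r'=n2^j$ lies in $(r,2r]$. Both classifiers belong to $W_n(r')$, so
$$24|R_n(h)|+34\sqrt{2\ell_nN_n(h)}\le U_n(r')\le r'/16\le r/8.$$
Thus
$$|R_n(h)|+\sqrt{2\ell_nN_n(h)}\le\tfrac1{192}\max\{E_n,\Delta_n(h),\Delta_n(h^*)\}.\tag{3}$$

For $\sigma=\pm1$, define
$$G^\sigma_n(h)=G_n(h)+\sigma R_n(h)=2\sum_{s\le n:\ \xi_sY_s=\sigma}Y_sf_h(X_s).$$
These are the scores of $h$ on the two halves of the data. The products $\xi_sY_s$ that define the halves are uniform signs, jointly independent of all examples and labels.

*The hold-out event.* Fix $0\le k<n<2^i$ and $\sigma$, and let
$$F_{k,n,\sigma}=\big\{h\in V_{k+1}:\ G_k^{-\sigma}(h)\ge0,\ \text{ and }G_v^\sigma(h)<0\text{ for all }k<v\le n\big\}.$$
If this set is nonempty, let $g$ minimize $G_n^\sigma$ over it, breaking ties by a fixed order on the labelings of $X_1,\dots,X_n$.

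Condition on all $X_s$, all products $\xi_sY_s$, and all labels outside $I=\{k<s\le n:\xi_sY_s=-\sigma\}$. This determines $F_{k,n,\sigma}$ and $g$, because $V_{k+1}$ and $G_k^{-\sigma}$ involve no label or sign after round $k$, and $G^\sigma_v$ involves no label in $I$. Moreover,
$$G_n^{-\sigma}(g)\ge2\sum_{s\in I}Y_sf_g(X_s).$$
The nonzero terms of this sum are at most $N_n(g)$ conditionally independent signs, with means $|2\eta(X_s)-1|\ge0$. By Hoeffding's inequality,
$$G_n^{-\sigma}(g)\ge-2\sqrt{2\ell_nN_n(g)}\tag{4}$$
except with probability $e^{-\ell_n}\le4^{-i}\delta_i/32$. There are fewer than $4^i$ triples $(k,n,\sigma)$, so with probability at least $1-\delta_i/32$, (4) holds whenever $F_{k,n,\sigma}$ is nonempty.

On this event we prove by induction that
$$h^*\in V_n\qquad\text{and}\qquad\Delta_n(h^*)\le E_n/2 .$$
This is clear for $n=0$. Assume it for all times before $n$. Then $h^*\in V_n$, since $\Delta_{n-1}(h^*)\le E_{n-1}$.

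*A discarded classifier has a positive score on both halves.* Suppose $1\le v<n$ and $h\in V_v\setminus V_{v+1}$. Then $\Delta_v(h)>E_v\ge2\Delta_v(h^*)$, and (3) gives
$$G_v^{\pm}(h)=\Delta_v(h)-\Delta_v(h^*)\pm R_v(h)\ge\big(\tfrac12-\tfrac1{192}\big)\Delta_v(h)>0.\tag{5}$$

*Choosing a witness.* Let $\hat h$ minimize $G_n$ over $V_n$. Let $k\in\{0,\dots,n\}$ be the last time at which one of the two scores of $\hat h$ is nonnegative, and choose $\sigma$ with $G_k^{-\sigma}(\hat h)\ge0$. We claim that some $g\in V_n$ satisfies both (4) and $G_n^\sigma(g)\le G_n^\sigma(\hat h)$.

If $k=n$, take $g=\hat h$. Otherwise $\hat h\in F_{k,n,\sigma}$, and we take the minimizer $g$ chosen above. It lies in $V_{k+1}$, and its score $G_v^\sigma(g)$ is negative for $k<v\le n$. By (5), it still belongs to $V_n$.

*Completing the induction.* Put $r=\max\{E_n,\Delta_n(g),\Delta_n(h^*)\}$. The two properties of $g$, combined with (3), give
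$$\Delta_n(g)=G_n(g)-G_n(\hat h)\le|R_n(g)|+|R_n(\hat h)|\le r/96,$$
$$-G_n(g)\le|R_n(g)|+2\sqrt{2\ell_nN_n(g)}\le r/96 .$$
Adding them, $\Delta_n(h^*)=-G_n(\hat h)\le r/48$. Both $\Delta_n(g)$ and $\Delta_n(h^*)$ are therefore less than $r$. Hence $r=E_n$ and $\Delta_n(h^*)\le E_n/48$. □

Next we bound the cumulative excess error of the classifiers in $H_t$. For a horizon $T\ge2$, set
$$\Lambda=\ln\frac{32\,(2T)^{d+2}}{\delta_{\lfloor\log T\rfloor}},\qquad\beta=\Lambda\,T^{\frac1{\alpha+2}}.$$
For fixed $h$, let $\bar G_n(h)=\mathbb EG_n(h)$, the sum of $e_t(h)$ over the first $n$ rounds of the epoch.

**Lemma 4.** *Under Assumption 2, there is a constant $K$, depending only on $c_2$, with the following property. In each epoch $i\le\log T$, with probability at least $1-\delta_i$, we have $\bar G_n(h)\le K\beta$ for all $n<2^i$ and all $h\in W_n(E_n)$.*

*Proof.* The case $n=0$ is trivial. Let $z=T^{-1/(\alpha+2)}$, $\kappa=10^{-4}$ and $\lambda=\kappa z/4$. For each $1\le n<2^i$, apply Lemma 1 three times with $\delta=2^{-i}\delta_i/4$: once to obtain (1), and once each with $w_s=Y_s$ and $w_s=\xi_s$ at this $\lambda$. With probability at least $1-\delta_i$, all these bounds hold together with the conclusion of Lemma 3.

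Both $\ell_n$ and the logarithm in Lemma 1 are at most $\Lambda$. Hence, for every $h\in\mathbb C$,
$$\begin{aligned}\max\Big\{|G_n-\bar G_n|,\ |R_n|,\ \sqrt{\ell_nN_n}\Big\}&\le\lambda(N_n+\mathbb EN_n)+\Lambda/\lambda\\&\le\kappa z\,\mathbb EN_n+5\Lambda/\lambda\\&\le\kappa\,\bar G_n+O(\beta).\end{aligned}\tag{6}$$
The first line uses the arithmetic–geometric mean inequality for the square root. The second uses (1). The third uses (2) summed over the $n\le T$ rounds, together with $Tz^{\alpha+1}=1/z=T^{1/(\alpha+2)}$.

Since $h^*\in V_n$, every $h\in W_n(r)$ has $G_n(h)\le r$. By (6),
$$\bar G_n(h)\le2r+O(\beta)\qquad\text{for all }h\in W_n(r).\tag{7}$$
Substituting (7) into (6), we find for every $r>0$ that
$$U_n(r)\le48\sup_{W_n(r)}|R_n|+68\sup_{W_n(r)}\sqrt{\ell_nN_n}+752\Lambda\le232\kappa r+O(\beta)\le r/32+O(\beta).$$
So $U_n(r)\le r/16$ once $r$ exceeds a constant multiple of $\beta$, which means $E_n=O(\beta)$. Take $r=E_n$ in (7). □

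### 5.4 Learning with a Drifting Distribution

**Theorem 2** (Yang, 2011, Theorem 8). *Under Assumptions 1 and 2, for $T\ge2$ and $\epsilon_T=T^{-\frac{\alpha}{(\alpha+2)(m+1)}}$, ACAL satisfies*
$$\bar M_T-\bar M_T^*\le O\Big(T^{\frac{(\alpha+2)m+1}{(\alpha+2)(m+1)}}\,\Lambda\log^2T\Big)+\sum_{i=0}^{\lfloor\log T\rfloor}2^i\delta_i,$$
$$\bar Q_T\le O\Big(\theta_{\mathbb D}(\epsilon_T)\,T^{\frac{(\alpha+2)(m+1)-\alpha}{(\alpha+2)(m+1)}}\,\Lambda\log^2T\Big)+\sum_{i=0}^{\lfloor\log T\rfloor}2^i\delta_i,$$
*where $\Lambda=O\big(d\log T+\log(1/\delta_{\lfloor\log T\rfloor})\big)$.*

*Proof.* Let $z=T^{-\frac1{(\alpha+2)(m+1)}}$, so that $\epsilon_T=z^\alpha$. Apply Lemma 2 with $\epsilon=z^{\alpha+1}$ and $B=K\beta$, taking as intervals round 1 and the epochs truncated at $T$. Since $J=O(\log T)$ and $\beta\epsilon^{-m}=\Lambda\epsilon T$,
$$\sum_{t\le T}\rho_t=O\big(Tz^{\alpha+1}\Lambda\log^2T\big).\tag{8}$$

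Call round $t$ *good* if, for every $h\in H_t$, the sum of $e_s(h)$ over the earlier rounds of its interval is at most $K\beta$. This event, the set $H_t$ and the predictor $\hat h_{t-1}$ are all determined before $(X_t,Y_t)$ is drawn. Round 1 is good, and by Lemma 4 the expected number of rounds that are not good is at most $\sum_{i\le\log T}2^i\delta_i$. This is the last term of each bound.

In a good round, Lemma 2 with $\varphi=|2\eta-1|f_h^2$ gives $e_t(h)\le\rho_t$ for every $h\in H_t$, including $\hat h_{t-1}$. Since $\bar M_T-\bar M_T^*=\sum_t\mathbb E\,e_t(\hat h_{t-1})$, the mistake bound follows from (8).

By (2), a good round also has $H_t\subseteq\mathrm B_{\mathcal D_t}(r_t)$, where $r_t=(c_2+1)z^\alpha+\rho_t/z>\epsilon_T$. The conditional probability of a request is then at most $\theta_{\mathbb D}(\epsilon_T)\,r_t$. By (8), $\sum_tr_t=O(Tz^\alpha\Lambda\log^2T)$, which gives the query bound. □

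Applying the noise condition before Lemma 2, rather than after it, improves the exponent in the query bound.

**Corollary 1.** *Under the same assumptions, with $\epsilon'_T=T^{-\frac{\alpha(\alpha+1)}{(\alpha+2)(\alpha+1+m\alpha)}}$,*
$$\bar Q_T\le O\big(\theta_{\mathbb D}(\epsilon'_T)\,\epsilon'_T\,T\,\Lambda\log^2T\big)+\sum_{i=0}^{\lfloor\log T\rfloor}2^i\delta_i .$$

*Proof.* Let $z=T^{-\frac{\alpha+1}{(\alpha+2)(\alpha+1+m\alpha)}}$, so that $\epsilon'_T=z^\alpha$. The indicator $\varphi$ of $\{h\ne h^*,\ |\eta-1/2|\ge z\}$ satisfies $\mathcal D_s\varphi\le e_s(h)/z$. Apply Lemma 2 with $\epsilon=z^\alpha$ and $B=K\beta/z$. In a good round, it gives $H_t\subseteq\mathrm B_{\mathcal D_t}(c_2z^\alpha+\rho_t)$. These radii exceed $\epsilon'_T$, and they sum to $O(Tz^\alpha\Lambda\log^2T)$ because $\beta z^{-1-m\alpha}=\Lambda Tz^\alpha$. □

For bounded $\theta_{\mathbb D}$ and $\delta_i=2^{-i}$, this replaces $\tilde O(\epsilon_TT)$ by $\tilde O(\epsilon'_TT)$, which is smaller by a power of $T$ whenever $m,\alpha>0$.

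## 6 Discussion

Yang's Lemma 1 also asserts that the threshold bounds the true excess error of the plausible classifiers, up to a factor of 2. We neither prove nor need this. Lemma 3 shows only that the threshold protects $h^*$, and Lemma 4 then compares both the threshold and the excess error with the single deterministic number $\beta$.

The hold-out argument uses the hypothesis that the Bayes classifier lies in $\mathbb C$, as Yang's theorem does, since this gives every held-out term a nonnegative mean. We do not know whether an equally short argument covers misspecified classes. Corollary 1 narrows the gap to Yang's lower bound on label requests but does not close it.
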